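# An optimal modified Newton's method for rank-one approximation of large Gaussian tensors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Numerical multilinear algebra; Rank-one approximation; Modified Newton's method; Random tensor; Iteration complexity

**Abstract.** We determine how fast Newton-type methods can improve a rank-one approximation of a tensor with independent Gaussian entries. The order $d\ge3$ and the number of iterations $k$ are fixed, and the dimensions grow proportionally to $n\to\infty$. We find the exact best value attainable by any algorithm with $k$ rounds of $o(n)$ Hessian evaluations each. A modified Newton's method with one Hessian and one positive definite linear system per iteration comes arbitrarily close to this value. As $k$ grows, the best value approaches the known algorithmic threshold with error $(C_*+o(1))k^{-2}$, where $C_*$ is explicit for every order and format. In the same limit, methods that use only gradients have error at least of order $k^{-1}$.

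## 1. Introduction

Rank-one approximation is a basic problem of numerical multilinear algebra [5,17]. For a tensor $\mathscr A\in\mathbb R^{I_1\times\cdots\times I_d}$ of order $d\ge3$, finding the nearest rank-one tensor is equivalent to

$$\max\ f(\omega)=\langle\mathscr A,\omega_1\otimes\cdots\otimes\omega_d\rangle\quad\text{s.t.}\quad\|\omega_1\|=\cdots=\|\omega_d\|=1.\tag{1.1}$$

This problem is NP-hard [7], and in practice it is treated by iteration. Write $b=\nabla f$ and $B=\nabla^2f$. Since $B(\omega)\omega=(d-1)b(\omega)$ and $\omega^Tb(\omega)=d\,f(\omega)$, the Hessian at a point also gives the gradient and the value there.

The Alternating Least Squares (ALS) and Jacobi–Gauss–Newton (JGN) methods use only $b$. The GRQ-Newton method of Zhang and Golub [17] uses $B$ and is fast near a nondegenerate solution. Chang, Sun and Chen [4] made it globally convergent by means of a line search and the modified equation

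$$(\lambda I-\gamma B(\omega))\,\delta=b(\omega)-\lambda\omega,\qquad\lambda=f(\omega),\quad0\le\gamma\le1.\tag{1.2}$$

On random $10\times20\times30$ tensors, their methods needed far fewer iterations than ALS. Yet more than three quarters of their steps had $\gamma<1$, and local quadratic convergence says nothing about such steps. For a dense tensor with comparable dimensions, a Newton step has the same order of cost as an ALS sweep. This raises two questions. How much can the Hessian help before the local phase begins? Which modification of Newton's equation uses it best?

We answer both questions in the following model. The order $d\ge3$ is fixed, $I_i/n\to a_i^2$ with $a_i>0$, and the entries of $\mathscr A$ are independent $N(0,1/n)$ variables.

**Definition 1.1.** Fix a sequence $m_n=o(n)$ of positive integers. A *$k$-round Newton-type method* chooses, in each of $k$ rounds, at most $m_n$ points and receives $B$ at these points. It then returns a feasible point $\hat\omega$ of (1.1). Its choices are arbitrary measurable functions of the answers in earlier rounds and of a random seed independent of $\mathscr A$. A *gradient-type method* receives $b$ instead of $B$.

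Neither continuity nor a bound on the computation is required. The GRQ-Newton method, both methods of [4], and the self-consistent field iteration [16] use at most two rounds per iteration. In particular, a line search needs only $d+1$ values, because $f$ is a polynomial of degree $d$.

Let $\theta>0$ be the unique number for which

$$\pi_i=\frac12\Big(1-\frac{\theta}{\sqrt{\theta^2+4a_i^2}}\Big)\in\big(0,\tfrac12\big)\quad\text{satisfy}\quad\sum_i\pi_i=1.$$

With $e_m$ the $m$th elementary symmetric polynomial, put

$$\lambda_*=2\sum_ia_i\sqrt{\pi_i(1-\pi_i)},\qquad C_*=\frac{297}{2}\,\theta\,e_3(\pi).\tag{1.3}$$

The number $N_k$ below is the value of an explicit maximization problem in $d(k+1)$ variables, given in (2.2).

**Theorem 1.1.** *In the Gaussian model above, the following statements hold.*

*(a) For fixed $k\ge1$ and $\varepsilon>0$ there is $c>0$ such that, for large $n$, every $k$-round Newton-type method satisfies $\mathbb P(f(\hat\omega)>N_k+\varepsilon)\le e^{-cn}$.*

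*(b) For fixed $k\ge1$ and $\varepsilon>0$, Algorithm 2.1 with suitable parameters, independent of $n$ and $\mathscr A$, satisfies $\mathbb P(f(\hat\omega)\ge N_k-\varepsilon)\to1$. It evaluates $k$ Hessians and solves $k$ linear systems.*

*(c) As $k\to\infty$,*

$$N_k=\lambda_*-\frac{C_*+o(1)}{k^2}.$$

*With the explicit parameters (4.8), the limiting value of Algorithm 2.1 is $\lambda_*-C_*k^{-2}+O(k^{-8/3})$.*

Thus, when $n\to\infty$ first, $(1+o(1))\sqrt{C_*/\varepsilon}$ rounds are necessary and sufficient to reach $\lambda_*-\varepsilon$. For $n\times n\times n$ tensors, $\lambda_*=2\sqrt2$ and $C_*=11\sqrt2/4$. For comparison, we also show that gradient-type methods need at least of order $1/\varepsilon$ rounds.

The closest earlier work comes from spin glass theory. Subag [13] introduced optimization by small orthogonal steps along extreme eigenvectors of the Hessian, and Montanari [11] gave a message passing analogue. Huang and Sellke [8,9] treated products of spheres. They proved that $\lambda_*$ is the best value attainable by algorithms that are Lipschitz in $\mathscr A$ with a dimension-free constant. It is an algorithmic threshold, and we do not claim that it is the maximum in (1.1). The formula for $\lambda_*$, the power-law path of the radii, and the value of the random quadratic problem in Lemma 2.2 are found in [8].

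To our knowledge, the optimal value at finite $k$ and the optimal Newton rate have not been determined before. For gradient flow on symmetric cubic forms, computations in [6] indicate an error of order $t^{-2/3}$ at time $t$. The bounds in [1,3,15] concern stationary points of worst-case smooth functions, which is a different problem. We use adaptive Gaussian conditioning as in [2]; see [12] for query lower bounds for random matrices.

Section 2 presents the algorithm and computes its value. Section 3 proves that it is optimal, and Section 4 finds its rate. Section 5 compares it with gradient-type methods, and Section 6 concludes.

## 2. The modified Newton's method

We say that an event holds *with overwhelming probability* if it fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$. We use three standard facts (see [14]).

- The Sudakov–Fernique inequality: if centered Gaussian processes satisfy $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
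- The supremum of a Gaussian process with variances $O(1/n)$ is within any fixed $\varepsilon$ of its mean with overwhelming probability.
- By a net argument, a vector, matrix or tensor of fixed order, with dimensions $O(n)$ and independent $N(0,1/n)$ entries, has bounded spectral norm with overwhelming probability.

### 2.1. Schedules

The iterates will grow by blockwise orthogonal steps and will be normalized only at the end. A *schedule* is an array of numbers $w_i^p\ge0$, $1\le i\le d$, $0\le p\le k$, which stand for the squared steplengths. Put $q^p=w^0+\cdots+w^p$ and $q^{-1}=0$.

Let $Q(q)=q_1\cdots q_d$, with partial derivatives $Q_i$ and $Q_{ij}$, so that $Q_{ii}=0$. Define

$$u_i^p=Q_i(q^{p-1})+\sum_jQ_{ij}(q^{p-1})w_j^p,\qquad\rho_i^p=Q_i(q^p)-u_i^p\ge0,$$

$$D_i^p=u_i^p-u_i^{p-1}=\rho_i^{p-1}+\sum_jQ_{ij}(q^{p-1})w_j^p\qquad(p\ge1).\tag{2.1}$$

Since $d\ge3$, we have $u^0=0$, and $\rho_i^p>0$ for a positive schedule. Finally, let

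$$\Lambda_k(w)=\sum_{p=1}^k\sum_{i=1}^da_i\sqrt{w_i^pD_i^p},\qquad N_k=\max\{\Lambda_k(w):q^k=(1,\dots,1)\}.\tag{2.2}$$

The function $\Lambda_k$ is continuous, and it is homogeneous of degree $1/2$ in each $(w_i^0,\dots,w_i^k)$. Hence $N_k$ is also the supremum of $\Lambda_k(w)/\sqrt{Q(q^k)}$ over positive schedules.

### 2.2. Directions

A *block subspace* is a subspace $S=S_1\oplus\cdots\oplus S_d$ with $S_i\subset\mathbb R^{I_i}$. The *block span* of a set is the smallest block subspace containing it.

Consider random block subspaces $\{0\}=S^{-1}\subset S^0\subset\cdots\subset S^k$ and steps $\delta^p\in S^p\ominus S^{p-1}$. Let $\mathcal F_0$ be generated by the seed, and let $\mathcal F_p$ be generated by $\mathcal F_{p-1}$ and the matrices $B(v)$, $v\in S^{p-1}$. We call the sequence *adapted* if $S^p$ and $\delta^p$ are $\mathcal F_p$-measurable.

Let $P^p$ be the orthogonal projector onto $(S^p)^\perp$. Put $\omega^p=\delta^0+\cdots+\delta^p$ and $\omega^{-1}=0$, and define the Taylor remainders

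$$\begin{aligned}E^p&=f(\omega^p)-f(\omega^{p-1})-b(\omega^{p-1})^T\delta^p-\tfrac12(\delta^p)^TB(\omega^{p-1})\delta^p,\\ g^p&=b(\omega^p)-b(\omega^{p-1})-B(\omega^{p-1})\delta^p.\end{aligned}\tag{2.3}$$

Let $G^p_{ij}\in\mathbb R^{I_i\times I_j}$ ($i<j$) and $\zeta_i^p\in\mathbb R^{I_i}$ have independent $N(0,1/n)$ entries. For a schedule $w$, define a symmetric matrix $Z^p(w)$ with zero diagonal blocks, and a vector $z^p(w)$, by

$$Z^p_{ij}(w)=\sum_{r=0}^p\sqrt{Q_{ij}(q^r)-Q_{ij}(q^{r-1})}\;G^r_{ij},\qquad z_i^p(w)=\sqrt{\rho_i^p}\;\zeta_i^p.$$

**Lemma 2.1.** *Let an adapted sequence be given, and put $\hat w_i^p=\|\delta_i^p\|^2$. Given $\mathcal F_p$, the variable $E^p$ is centered Gaussian with variance at most $\prod_i\|\omega_i^p\|^2/n$. Moreover, the $G^p$ and $\zeta^p$ can be constructed on an enlarged probability space so that*

$$P^pB(\omega^p)P^p=P^pZ^p(\hat w)P^p,\qquad P^pg^p=P^pz^p(\hat w),\tag{2.4}$$

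*and $\zeta^p$ is independent of $(S^p,G^0,\dots,G^p)$.*

**Proof.** Decompose $\mathscr A$ according to $\bigotimes_i\big(S_i^{p-1}\oplus(S_i^{p-1})^\perp\big)$. Knowing $B$ on $S^{p-1}$ is the same as knowing the components with at most two orthogonal-complement factors. Thus each stage reveals the projection of $\mathscr A$ onto a subspace chosen from earlier information. Orthogonal projections of a standard Gaussian vector onto complementary subspaces are independent. By induction, the components with at least three complement factors therefore keep their original Gaussian law given $\mathcal F_p$.

Now expand $\omega^p=\omega^{p-1}+\delta^p$ in the following three quantities.

- Every term of $E^p$ has at least three factors from $\delta^p$.
- Every term of block $i$ of $P^pg^p$ has at least two such factors, and a factor from $(S_i^p)^\perp$.
- Every term of block $(i,j)$ of $P^p(B(\omega^p)-B(\omega^{p-1}))P^p$ has at least one such factor, and factors from $(S_i^p)^\perp$ and $(S_j^p)^\perp$.

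All of them are therefore centered Gaussian given $\mathcal F_p$. The listed blocks (with $i<j$) are conditionally independent, because their factors from $(S^p)^\perp$ occupy different sets of positions. The terms of each expansion are orthogonal. This gives the variance bound for $E^p$. It also shows that, in orthonormal bases of the complements, the entries of the two kinds of block are independent, with variances $\rho_i^p/n$ and $(Q_{ij}(q^p)-Q_{ij}(q^{p-1}))/n$ computed from $\hat w$.

Rescale each block to variance $1/n$ and fill in the missing rows and columns with new independent Gaussians. If a variance is zero, use an entirely new block. This defines $\zeta^p$ and $G^p$. Their conditional law, given $\mathcal F_p$ and all earlier auxiliary variables, is the standard one, which proves the independence statements. Summing over $r\le p$ and using $P^pP^r=P^p$ gives (2.4). □

It remains to understand a single random quadratic model. Let $Z$ be symmetric with zero diagonal blocks. Suppose that the entries of the blocks $Z_{ij}$ ($i<j$) and of the vectors $z_i$ are independent centered Gaussians with variances $V_{ij}/n$ and $\rho_i/n$. Here $V$ is symmetric and $V_{ii}=0$. Put

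$$H(v)=z^Tv+\tfrac12v^TZv,\qquad\psi(x)=\sum_ia_i\sqrt{x_i(\rho+Vx)_i},\qquad x(v)=(\|v_i\|^2)_{i\le d}.$$

**Lemma 2.2.** *(i) For fixed $\varepsilon,K>0$, with overwhelming probability $H(v)\le\psi(x(v))+\varepsilon$ for all $\|v\|\le K$.*

*(ii) Let $\rho$ and $w\in\mathbb R^d$ be positive, and set*

$$\chi_i=\sqrt{\frac{w_i}{(\rho+Vw)_i}},\qquad\mu_i=\frac{a_i}{\chi_i}+\sum_jV_{ij}a_j\chi_j,\qquad M=\operatorname{diag}(\mu_1I,\dots,\mu_dI).$$

*There is $c>0$ such that $M-Z\succeq cI$ with overwhelming probability. The vector $v^*=(M-Z)^{-1}z$ satisfies $x(v^*)\to w$ and $H(v^*)\to\psi(w)$ in probability.*

**Proof.** (i) We use Chevet's comparison. If $x(v)=x(v')=x$, then

$$\|v_i\otimes v_j-v_i'\otimes v_j'\|^2\le x_j\|v_i-v_i'\|^2+x_i\|v_j-v_j'\|^2,$$

since the difference of the two sides is $2(x_i-v_i^Tv_i')(x_j-v_j^Tv_j')\ge0$. On this product of spheres, the increments of $H$ are thus dominated by those of $\sum_i\sqrt{(\rho+Vx)_i}\,\zeta_i^Tv_i$, where the $\zeta_i$ have independent $N(0,1/n)$ entries. So the expected maximum of $H$ there is at most $\psi(x)+o(1)$. Concentration, the bounds on $\|Z\|$ and $\|z\|$, and a finite net of values of $x$ prove (i).

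(ii) Let $\Gamma=\operatorname{diag}(\chi_i^2)V$ and $x_i^0=\chi_i^2\rho_i>0$. Then $w=x^0+\Gamma w$. Hence $\Gamma$ has spectral radius less than one, and $w=\sum_{t\ge0}x^t$ with $x^t=\Gamma^tx^0$. Expanding the squares verifies the identity

$$\psi(x)-\frac12\sum_i\mu_ix_i=\frac12\sum_ia_i\chi_i\rho_i-\sum_i\frac{a_i}{2\chi_i}\Big(\sqrt{x_i}-\chi_i\sqrt{(\rho+Vx)_i}\Big)^2.\tag{2.5}$$

The squares all vanish only at $x=w$. The identity also holds with $\rho$ replaced by zero and $\chi,\mu$ unchanged. In that case the squares all vanish only if $x=\Gamma x$, that is, $x=0$. Part (i) with $\rho=0$, applied on the unit sphere, now gives $M-Z\succeq cI$. Consequently $v^*$ is bounded and maximizes $H(v)-\frac12v^TMv$.

To bound this maximum from below, define Lanczos-type vectors by

$$v_i^0=\frac{\chi_i}{a_i}z_i,\qquad v_i^{t+1}=\frac{\chi_i}{a_i}(\Pi^tZv^t)_i,$$

where $\Pi^t$ projects onto the complement of the block span of $v^0,\dots,v^t$. Condition on $z$ and on the action of $Z$ on the block span of $v^0,\dots,v^{t-1}$. This determines $v^t$, and the compression of $Z$ to the complement keeps its Gaussian law. By induction, $x(v^t)\to x^t$ and $(v^t)^TZv^t\to0$.

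By construction, $(v^s)^TZv^t=0$ for $s>t+1$, and $z^Tv^t=0$ for $t>0$. Also

$$z^Tv^0=\sum_i\frac{a_i}{\chi_i}\|v_i^0\|^2,\qquad(v^{t+1})^TZv^t=\sum_i\frac{a_i}{\chi_i}\|v_i^{t+1}\|^2.$$

So $v=v^0+\cdots+v^m$ has $x(v)\to\sum_{t\le m}x^t$ and $H(v)\to\sum_{t\le m}\sum_ia_ix_i^t/\chi_i$. As $m\to\infty$, these limits tend to $w$ and $\psi(w)$.

Therefore $H(v^*)-\frac12(v^*)^TMv^*\ge\psi(w)-\frac12\sum_i\mu_iw_i-o(1)$ in probability. By (i), the squares in (2.5) tend to zero at $x=x(v^*)$. Hence $x(v^*)\to w$, and then $H(v^*)\to\psi(w)$. □

### 2.3. Orthogonal modified Newton's algorithm

We change (1.2) in two ways. The step is kept orthogonal to all earlier steps, and the shift is prescribed in advance by Lemma 2.2.

**Algorithm 2.1** (*Orthogonal modified Newton's algorithm*).

**Initialization.** Take a positive schedule $w$ and a point $\omega^0=\delta^0$, independent of $\mathscr A$, with $\|\delta_i^0\|^2=w_i^0$.

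**for** $p=1,\dots,k$

- Form $M^p=\operatorname{diag}(\mu_1I,\dots,\mu_dI)$, where
$$\chi_i=\sqrt{w_i^p/D_i^p},\qquad\mu_i=a_i/\chi_i+\sum_jQ_{ij}(q^{p-1})a_j\chi_j.$$
- Let $S^{p-1}$ be the block span of $\delta^0,\dots,\delta^{p-1}$. Solve
$$P^{p-1}\big(M^p-B(\omega^{p-1})\big)\delta^p=P^{p-1}b(\omega^{p-1}),\qquad\delta^p\perp S^{p-1}.\tag{2.6}$$
If the system is singular, take $\delta^p=0$.
- Set $\omega^p=\omega^{p-1}+\delta^p$.

**end for**

Return $\hat\omega_i=\omega_i^k/\|\omega_i^k\|$, $i=1,\dots,d$.

**Theorem 2.1.** *In the Gaussian model, fix $k$ and a positive schedule. With probability tending to one, all the systems (2.6) are positive definite with bounded condition numbers. Moreover, $f(\hat\omega)\to\Lambda_k(w)/\sqrt{Q(q^k)}$ in probability.*

**Proof.** The sequence generated by the algorithm is adapted, and $f(\omega^0)=E^0\to0$. We prove by induction the assertion about the $p$th system, together with

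$$\hat w^p\to w^p,\qquad f(\omega^p)-f(\omega^{p-1})\to\sum_ia_i\sqrt{w_i^pD_i^p}.\tag{2.7}$$

Write $P=P^{p-1}$, $Z=Z^{p-1}(w)$ and $z=z^{p-1}(w)$. The previous equation (2.6) shows that

$$b(\omega^{p-2})+B(\omega^{p-2})\delta^{p-1}\in S^{p-1}.$$

For $p=1$ this vector is zero. Hence $Pb(\omega^{p-1})=Pg^{p-1}$. By (2.4) and the induction hypothesis,

$$\|PB(\omega^{p-1})P-PZP\|\to0,\qquad\|Pb(\omega^{p-1})-Pz\|\to0.$$

Apply Lemma 2.2(ii) with $V_{ij}=Q_{ij}(q^{p-1})$, $\rho=\rho^{p-1}$ and the vector $w^p$. It gives $M^p-Z\succeq cI$, which proves the assertion about (2.6).

Let $v^*=(M^p-Z)^{-1}z$. The matrix $(I-P)(M^p-Z)^{-1}$ has bounded norm and rank at most $dp$, and it is independent of $z$. Since $z$ has covariance $O(1/n)$, we get $\|(I-P)v^*\|\to0$. Thus $Pv^*$ solves (2.6) with a residual tending to zero, and so $\|\delta^p-v^*\|\to0$.

Now (2.7) follows from Lemma 2.2(ii), (2.3) and $E^p\to0$. Summing over $p$ and normalizing completes the proof. □

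Theorem 1.1(b) follows by taking a positive schedule close to a maximizer in (2.2).

## 3. Optimality analysis

A general method need not take orthogonal steps or solve any equation. We show that its output can nevertheless be split into steps that behave like those of Algorithm 2.1. The splitting is not adapted. However, it is close to one of $e^{o(n)}$ adapted sequences, and we can control all of these at once.

**Proof of Theorem 1.1(a).** Fix a method and a small $\eta>0$, and let $K=\lceil d/\eta^2\rceil$.

*Step 1: a family of adapted sequences.* A *label* is a list of integers $(r_p,j_p)_{0\le p\le k}$ with $0\le r_p<K$. The range of $j_p$ is specified below. For a fixed label, start from $S^{-1}=T^{-1}=\{0\}$ and proceed as follows for $p=0,\dots,k$.

- Let $W_0$ be the block span of $T^{p-1}$ and the queries of round $p+1$. For $p=k$, use $\hat\omega$ in place of the queries.
- Let $W_{r+1}$ be the block span of $W_r$ and $B(\omega^{p-1})W_r$.
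- Set $S^p=W_{r_p}$ and $T^p=W_{r_p+1}$.
- Let $\delta^p$ be point number $j_p$ of an $\eta$-net of the ball of radius $\sqrt d$ in $S^p\ominus S^{p-1}$.

Here the net is a fixed Euclidean net, carried over by a measurably chosen orthonormal basis. Since $\dim W_{r+1}\le d\dim W_r$, all these spaces have dimension $O(m_n)=o(n)$. Repeating points if necessary, we give all nets the same deterministic size $e^{o(n)}$. There are then $e^{o(n)}$ labels.

The queries of the first $p$ rounds and the point $\omega^{p-1}$ lie in $S^{p-1}$. Hence every label gives an adapted sequence.

*Step 2: estimates for all labels.* Fix a label, and let $\hat D$ be computed from its schedule $\hat w$. With overwhelming probability, $E^p\le\eta$ for $0\le p\le k$, and

$$(g^{p-1})^T\delta^p+\tfrac12(\delta^p)^TB(\omega^{p-1})\delta^p\le\sum_ia_i\sqrt{\hat w_i^p\hat D_i^p}+\eta,\qquad1\le p\le k.\tag{3.1}$$

Indeed, the bound on $E^p$ follows from Lemma 2.1. For (3.1), use $\delta^p\perp S^{p-1}$, (2.4) and Lemma 2.2(i). The latter may be applied at the random schedule $\hat w$, because it holds simultaneously for all schedules in $[0,d]^{d(k+1)}$. To see this, take a finite net of schedules, and note that $Z^p(w)$ and $z^p(w)$ are combinations of finitely many bounded matrices and vectors, with coefficients continuous in $w$.

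These probability estimates do not depend on the label or the method. By a union bound they hold for all labels at once, with overwhelming probability. We may also assume that the spectral norm of $\mathscr A$ is bounded. Below, the constants in $O(\eta)$ do not depend on $\eta$ or $n$.

*Step 3: choice of the label.* We choose $(r_p,j_p)$ successively, now using $\hat\omega$. Since $\|\hat\omega\|^2=d$, its projection onto one of the $K$ orthogonal spaces $W_{r+1}\ominus W_r$ has norm at most $\eta$. Let $r_p$ be such an index. Then choose $j_p$ so that

$$\|\delta^p-(P^{p-1}-P^p)\hat\omega\|\le\eta.$$

Since $\hat\omega\in S^k$, we obtain $\|\omega^k-\hat\omega\|=O(\eta)$.

For $p\ge1$, consider the bounded vector

$$v=b(\omega^{p-1})-g^{p-1}=B(\omega^{p-2})\Big(\frac{\omega^{p-2}}{d-1}+\delta^{p-1}\Big).$$

It lies in $T^{p-1}\subset S^p$. Therefore $P^pv=0$ and $P^{p-1}v\in T^{p-1}\ominus S^{p-1}$. The choice of $r_{p-1}$ gives

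$$v^T\delta^p=(P^{p-1}v)^T\hat\omega+O(\eta)=O(\eta).$$

So $g^{p-1}$ can be replaced by $b(\omega^{p-1})$ in (3.1) at a cost of $O(\eta)$. Summing (2.3), we find

$$f(\hat\omega)\le\Lambda_k(\hat w)+O(\eta)\le N_k\prod_i\|\omega_i^k\|+O(\eta)=N_k+O(\eta).$$

It remains to take $\eta$ small in terms of $\varepsilon$. □

## 4. Global rate analysis

This section is deterministic. Put $\kappa_i=\sqrt{(1-\pi_i)/\pi_i}$ and $\beta_i=a_i/\kappa_i$. The definitions of $\pi_i$ and $\lambda_*$ give

$$\beta_i(1-2\pi_i)=\theta\pi_i,\quad a_i\kappa_i(1-2\pi_i)=\theta(1-\pi_i),\quad a_i\kappa_i=\beta_i+\theta,\quad\lambda_*=\theta+\sum_i\beta_i.\tag{4.1}$$

### 4.1. An inequality for paths

**Lemma 4.1.** *If $r\ge0$ and $\sum_i(1-\pi_i)r_i=d-1$, then $\varphi(r):=\sum_i\pi_iQ_i(r)\le1$, with equality only at $r=\mathbf 1=(1,\dots,1)$.*

**Proof.** We have $\varphi(r)=Q(\pi)\,e_{d-1}(r_1/\pi_1,\dots,r_d/\pi_d)$. The function $e_m^{1/m}$ is concave on the nonnegative orthant [10], so $\varphi^{1/(d-1)}$ is concave. Since $\varphi(\mathbf 1)=1$ and $\partial_i\varphi(\mathbf 1)=1-\pi_i$, the point $\mathbf 1$ maximizes $\varphi$ on the given simplex.

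Suppose there were a second maximizer. Then the polynomial $\varphi$ would equal one on a segment, hence on a whole line, and hence at a boundary point of the simplex. But if $r_i=0$, the arithmetic–geometric mean inequality gives $\varphi(r)\le\pi_i/\prod_{j\ne i}(1-\pi_j)$. This is less than one, because $\prod_{j\ne i}(1-\pi_j)>1-\sum_{j\ne i}\pi_j=\pi_i$. □

For nonzero $q\ge0$, define $s=s(q)>0$ by

$$\sum_i(1-\pi_i)q_is^{-2\pi_i}=d-1,$$

and put $s(0)=0$. This function is continuous, and $s(\mathbf 1)=1$. Away from zero it is smooth and has positive partial derivatives.

**Lemma 4.2.** *Let $(q(t),u(t))$ be a continuous, piecewise linear, coordinatewise nondecreasing path from $(0,0)$ to $(\mathbf 1,\bar u)$, with $u_i\le Q_i(q)$. Put $s=s(q(t))$ and $\Phi=1-\sum_i\pi_iu_is^{2\pi_i-2}$. Then $\Phi\ge0$ wherever $s>0$, and*

$$\sum_ia_i\int\sqrt{q_i'u_i'}\,dt\le\lambda_*-\frac12\sum_i\beta_i(1-\bar u_i)-\frac\theta2\int\Phi\,ds.\tag{4.2}$$

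**Proof.** With $r_i=q_is^{-2\pi_i}$, we have $u_is^{2\pi_i-2}\le Q_i(r)$. So $\Phi\ge1-\varphi(r)\ge0$. Next,

$$2a_i\sqrt{q_i'u_i'}\le a_i\kappa_is^{1-2\pi_i}q_i'+\beta_is^{2\pi_i-1}u_i'.$$

Sum over $i$ and integrate by parts. The boundary terms at $s=0$ vanish because $r$ is bounded. By (4.1) and the definition of $s$, the right side gives

$$\sum_i(a_i\kappa_i+\beta_i\bar u_i)-\theta\int(d-2+\Phi)\,ds.$$

Since $\sum_i(a_i\kappa_i+\beta_i)=2\lambda_*+(d-2)\theta$, this is twice the right side of (4.2). □

For a schedule with $q^p>0$, write

$$Q^p=Q(q^p),\qquad y_i^p=\frac{\rho_i^p}{Q_i(q^p)},\qquad\Psi_p=\sqrt{Q^p}\Big(\lambda_*-\frac12\sum_i\beta_iy_i^p\Big).$$

**Lemma 4.3.** *(i) $\Lambda_p(w)\le\Psi_p$ whenever $q^p>0$. In particular, $N_k\le\lambda_*$.*

*(ii) If a sequence of schedules satisfies $q^k=\mathbf 1$ and $\Lambda_k(w)\to\lambda_*$, then $\max_{i,p}w_i^p\to0$.*

**Proof.** Join $(0,0),(q^0,u^0),(q^1,u^1),\dots$ by segments. On the $p$th segment, $q(t)=q^{p-1}+tw^p$ with $0\le t\le1$, and

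$$u_i(t)\le Q_i(q^{p-1})+t\sum_jQ_{ij}(q^{p-1})w_j^p\le Q_i(q(t)).\tag{4.3}$$

For the path stopped at $(q^p,u^p)$, the left side of (4.2) is $\Lambda_p(w)$. By homogeneity we may assume $q^p=\mathbf 1$, and (i) follows.

If (ii) fails, then along a subsequence some pairs $(q^{p-1},w^p)$ converge to $(\bar q,\bar w)$ with $\bar w\ne0$. By (4.2), $\int\Phi\,ds\to0$. On the chosen segments, replace $u_i$ in $\Phi$ by the middle term of (4.3). This gives a smaller integrand that is still nonnegative. By Fatou's lemma and continuity, its limit vanishes for $0<t<1$.

On the limiting segment, therefore, $\varphi(r)=1$ and the second inequality of (4.3) is an equality. The first fact and Lemma 4.1 give $\bar q_i+t\bar w_i=s^{2\pi_i}$. As $s$ is strictly increasing in $t$, every $\bar w_i$ is positive. But then the second inequality of (4.3) is strict, since $d\ge3$. This is a contradiction. □

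### 4.2. The loss in one step

Suppose that $q^{p-1}>0$. Dropping the index $p$ where possible, put

$$x_i=\frac{w_i^p}{q_i^{p-1}},\qquad X=\sum_ix_i,\qquad\xi=x-X\pi,\qquad\nu_i=y_i^{p-1}-\frac{\xi_i}{\pi_i}.$$

Then

$$w_i^pD_i^p=Q^{p-1}x_i(y_i^{p-1}+X-x_i),\qquad y_i^p=y_i(x):=1-\frac{1+X-x_i}{\prod_{j\ne i}(1+x_j)}.$$

Define the loss $L_p=\Psi_p-\Psi_{p-1}-\sum_ia_i\sqrt{w_i^pD_i^p}$. Completing squares and using (4.1), we obtain the exact formula

$$L_p=\sqrt{Q^{p-1}}\,\big(\sigma_p+R(x)\big),\tag{4.4}$$

where

$$\begin{aligned}\sigma_p&=\frac12\sum_i\beta_i\Big(\sqrt{y_i^{p-1}+X-x_i}-\kappa_i\sqrt{x_i}\Big)^2,\\ R(x)&=\prod_i\sqrt{1+x_i}\,\Big(\lambda_*-\frac12\sum_i\beta_iy_i(x)\Big)-\lambda_*\Big(1+\frac X2\Big).\end{aligned}$$

Since $1+\kappa_i^2=1/\pi_i$, we can also write

$$\sigma_p=\sum_i\frac{\beta_i\nu_i^2}{2\Omega_i},\qquad\Omega_i=\Big(\sqrt{y_i^{p-1}+X-x_i}+\kappa_i\sqrt{x_i}\Big)^2,\tag{4.5}$$

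with $0/0=0$. Moreover, $\sum_i\pi_i\nu_i=\sum_i\pi_iy_i^{p-1}$ and $y^{p-1}\ge0$. Hence $\|y^{p-1}\|+\|\xi\|=O(\|\nu\|)$.

From now on $e_m$ means $e_m(\pi)$, and the subscript $-i$ deletes coordinate $i$. We use the identities

$$\sum_i\pi_ie_2(\pi_{-i})=3e_3,\qquad\sum_i\pi_i(1-\pi_i)(1-2\pi_i)=6e_3.$$

**Lemma 4.4.** *For small $X$,*

$$R(x)=\tfrac12\theta e_3X^3+O(\|\xi\|^2+X^4).\tag{4.6}$$

*If $q^{p-2}>0$ and $X_{p-1}$ is small, then*

$$\sigma_p\ge\frac{\theta e_3}{16}\big(4X_{p-1}^3-X_p^3\big)-O\big(\|\nu^p\|^2+\|\nu^{p-1}\|^2+X_{p-1}^4\big).\tag{4.7}$$

**Proof.** We have

$$y_i(x)=e_2(x_{-i})+e_3(x_{-i})-(X-x_i)e_2(x_{-i})+O(X^4).$$

The Taylor series of $R$ thus begins with the quadratic form

$$R_2(x)=\lambda_*\Big(\frac{e_2(x)}2-\frac{X^2}8\Big)-\frac12\sum_i\beta_ie_2(x_{-i}).$$

By (4.1),

$$2\,\partial_iR_2(\pi)=\lambda_*\big(\tfrac12-\pi_i\big)-\sum_{j\ne i}\beta_j(1-\pi_i-\pi_j)=0.$$

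Hence $R_2(x)=R_2(\xi)$. The cubic term at $\pi$ is

$$R_3(\pi)=\lambda_*\Big(\frac{e_3}2-\frac{e_2}4+\frac1{16}\Big)-\frac12\sum_i\beta_i\Big(e_3-\frac{e_2(\pi_{-i})}2\Big).$$

Substitute $e_2(\pi_{-i})=e_2-\frac14+(\frac12-\pi_i)^2$, and use (4.1) and $\sum_i\pi_i^2=1-2e_2$. This gives

$$R_3(\pi)=\theta\Big(\frac{e_3}2-\frac{e_2}4+\frac1{16}\Big)+\frac\theta8\Big(2e_2-\frac12\Big)=\frac{\theta e_3}2.$$

Since $R_3(x)=R_3(\pi)X^3+O(X^2\|\xi\|)$, (4.6) follows.

For any real $\ell$, (4.5) gives

$$\sigma_p\ge\ell\sum_i\pi_i\nu_i-\frac{\ell^2}2\sum_i\frac{\pi_i^2\Omega_i}{\beta_i}.$$

The first sum is

$$\sum_i\pi_iy_i^{p-1}=3e_3X_{p-1}^2+O\big(X_{p-1}\|\nu^{p-1}\|+X_{p-1}^3\big).$$

Also $\Omega_i\le2(y_i^{p-1}+X-x_i+\kappa_i^2x_i)=4(1-\pi_i)X_p+O(\|\nu^p\|)$. So the second sum is at most $24e_3X_p/\theta+O(\|\nu^p\|)$.

Take $\ell=\theta X_{p-1}/8$. Up to the error in (4.7), the resulting bound is $\frac{\theta e_3}{16}(6X_{p-1}^3-3X_pX_{p-1}^2)$. The inequality $3X_pX_{p-1}^2\le X_p^3+2X_{p-1}^3$ finishes the proof. □

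### 4.3. The sharp rate

**Proof of Theorem 1.1(c).** *An explicit schedule.* Let

$$q_i^p=\tau_p^{6\pi_i},\qquad\tau_p=p+1\quad(0\le p<k),\qquad\tau_k=k+k^{-1/3}.\tag{4.8}$$

For $2\le p<k$, we have $x_i=\exp(\pi_ih)-1$ with $h=6\log(1+1/p)$. The value of $h$ at the previous step differs from this by $O(h^2)$. Hence

$$\frac{\xi_i}{\pi_i}=\frac{h^2}2\Big(\pi_i-\sum_j\pi_j^2\Big)+O(h^3),\qquad y_i^{p-1}=e_2(\pi_{-i})h^2+O(h^3),$$

and therefore

$$\nu_i=\tfrac12(1-\pi_i)(1-2\pi_i)h^2+O(h^3),\qquad\Omega_i=4(1-\pi_i)h+O(h^2).$$

By (4.5) and (4.1), $\sigma_p=\frac3{16}\theta e_3h^3+O(h^4)$. Since $\sqrt{Q^{p-1}}=p^3$, (4.4) and (4.6) yield

$$L_p=\tfrac{11}{16}\cdot216\,\theta e_3+O(1/p)=C_*+O(1/p).$$

In the last step, every $x_i$ is of order $k^{-4/3}$ and $\nu=O(k^{-2})$. Thus $\sigma_k$, $R(x)$ and $y^k$ are all $O(k^{-8/3})$. Also $\Psi_0$ and $L_1$ are bounded. Consequently,

$$\lambda_*\tau_k^3-\Lambda_k(w)=(\lambda_*\tau_k^3-\Psi_k)+\sum_{p=1}^kL_p+\Psi_0=C_*k+O(k^{1/3}).$$

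Dividing by $\tau_k^3$ and applying Theorem 2.1 proves the assertion about (4.8). In particular, $N_k\ge\lambda_*-C_*k^{-2}-O(k^{-8/3})$.

*No schedule is asymptotically better.* Take a maximizer of (2.2) for each $k$. By the first part and Lemma 4.3, $\max_{i,p}w_i^p\to0$.

Fix $\eta\in(0,1)$, and let $p_0$ be the first index with $Q^{p_0}\ge\eta$. Then $Q^{p_0}\to\eta$ and $Q^{k-1}\to1$. Uniformly for $p>p_0$, we have $X_p=o(1)$, $y^{p-1}=o(1)$ and $Q^p/Q^{p-1}\to1$. By (4.5), also $\|\nu^p\|^2\le o(1)\sigma_p$. Lemma 4.3(i) gives

$$\lambda_*-N_k=(\lambda_*-\Psi_k)+\sum_{p>p_0}L_p+(\Psi_{p_0}-\Lambda_{p_0})\ge\sum_{p>p_0}L_p.$$

Put

$$\Sigma_1=\sum_{p>p_0}\sqrt{Q^{p-1}}\,\sigma_p,\qquad\Sigma_2=\sum_{p_0<p<k}\sqrt{Q^{p-1}}\,X_p^3,\qquad\Sigma_3=\sqrt{Q^{k-1}}\,X_k^3.$$

Summing (4.6) for $p>p_0$, and (4.7) for $p>p_0+1$, with these weights gives

$$\sum_{p>p_0}L_p\ge(1-o(1))\Sigma_1+\big(\tfrac12-o(1)\big)\theta e_3(\Sigma_2+\Sigma_3),$$

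$$(1+o(1))\Sigma_1\ge\frac{\theta e_3}{16}\big((3-o(1))\Sigma_2-\Sigma_3\big).$$

When these are combined, the coefficient of $\Sigma_3$ is positive. Hence $\lambda_*-N_k\ge(\frac{11}{16}-o(1))\theta e_3\Sigma_2$.

Finally,

$$(Q^p)^{1/6}-(Q^{p-1})^{1/6}=(1+o(1))(Q^{p-1})^{1/6}X_p/6.$$

By Hölder's inequality, $\Sigma_2\ge(216-o(1))(1-\eta^{1/6})^3k^{-2}$. Thus $\liminf k^2(\lambda_*-N_k)\ge C_*(1-\eta^{1/6})^3$, and we let $\eta\to0$. □

## 5. Comparison with gradient-type methods

An ALS sweep takes $d$ gradient rounds, and a JGN step takes one. The next bound covers both methods, as well as any acceleration of them by extrapolation or line search.

**Theorem 5.1.** *In the Gaussian model, for fixed $k\ge1$ and $\varepsilon>0$, every $k$-round gradient-type method satisfies, with overwhelming probability,*

$$f(\hat\omega)\le\lambda_*-\frac{\theta}{2(k+1)}+\varepsilon.$$

**Proof.** Follow Section 3, with $\mathcal F_p$ now recording $b$ on $S^{p-1}$. Let $S^p$ be the block span of $S^{p-1}$, $b(\omega^{p-1})$ and the queries of round $p+1$ (or $\hat\omega$, if $p=k$). A label consists only of the net indices.

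Given $\mathcal F_p$, the components of $\mathscr A$ with at least two factors orthogonal to $S^{p-1}$ keep their Gaussian law. So $f(\omega^p)-f(\omega^{p-1})-b(\omega^{p-1})^T\delta^p$ is centered Gaussian with variance $O(1/n)$. Likewise, block $i$ of

$$P^pb(\omega^p)=P^p\big(b(\omega^p)-b(\omega^{p-1})\big)$$

is a centered isotropic Gaussian vector in $(S_i^p)^\perp$, with variance $(Q_i(q^p)-Q_i(q^{p-1}))/n$ per coordinate. Here $w_i^p=\|\delta_i^p\|^2$.

Take a union bound over the labels, and choose the net points as in Section 3. The Cauchy–Schwarz inequality then gives

$$f(\hat\omega)\le\sum_{p=1}^k\sum_ia_i\sqrt{w_i^p(\tilde u_i^p-\tilde u_i^{p-1})}+O(\eta),\qquad\tilde u_i^p=Q_i(q^{p-1}).$$

By homogeneity we may assume $q^k=\mathbf 1$, at a further cost of $O(\eta)$.

Apply Lemma 4.2 to the polygon through $(0,0)$ and the points $(q^p,\tilde u^p)$. Put $s_p=s(q^p)$, so that $s_{-1}=0$. On the $p$th segment, $u_i\le Q_i(q^{p-1})$. Since $2-2\pi_i>\frac12$, Lemma 4.1 gives $\Phi\ge1-\sqrt{s_{p-1}/s}$ there. Therefore

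$$\int\Phi\,ds\ge\sum_{p=0}^k\big(\sqrt{s_p}-\sqrt{s_{p-1}}\big)^2\ge\frac1{k+1},$$

and (4.2) gives the result. □

We close with some values of the constants. These are evaluations of the limiting formulas, not experiments. When all dimensions equal $n$,

$$\lambda_*=2\sqrt{d-1},\qquad\theta=\frac{d-2}{\sqrt{d-1}},\qquad C_*=\frac{99(d-2)^2\sqrt{d-1}}{4d^2}.$$

The format $n\times2n\times3n$ has the proportions used in [4]. For it, $\lambda_*\approx3.92$ and $C_*\approx5.07$.

For $n\times n\times n$ tensors, take the schedule (4.8) without its short last step. Then $w_i^p=2p+1$ and $D_i^p=(2p-1)^2+2p^2(2p+1)$, so $k$ need not be known in advance. Table 1 lists the limits given by Theorem 2.1.

**Table 1.** Limiting values of Algorithm 2.1 for $n\times n\times n$ tensors, with $w_i^p=2p+1$.

| $k$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Value | 1.72 | 2.25 | 2.47 | 2.65 | 2.77 | 2.83 |

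## 6. Conclusions

For Gaussian tensors of any fixed order $d\ge3$ and proportionally growing dimensions, we found the best value that $k$ rounds of Hessian evaluations can give. A modified Newton's method with orthogonal steps and precomputed shifts comes arbitrarily close to it. Using $o(n)$ Hessians per round instead of one brings no further gain. The optimal distance to the threshold is asymptotic to $C_*k^{-2}$, whereas gradient-type methods cannot do better than order $k^{-1}$.

In all these results the dimensions tend to infinity before $k$ does. Non-Gaussian entries, such as the uniform entries of [4], and iteration counts that grow with the dimension are not covered.
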